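# Posterior Convergence of Nonparametric Binary and Poisson Regression at a Jump: Truncated Links and an Exact Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary and Poisson regression with a Gaussian process prior and a truncated link when the true mean jumps across a smooth interface. If the jump spans the whole range of the link, the posterior of the latent function escapes to infinity at speed $n^{1/3}$. After rescaling, it converges to the unique solution of a convex variational problem. The excess Kullback–Leibler divergence is $(C_*+o(1))n^{-1/3}$, and we identify $C_*$. Under mild conditions the exponent depends neither on the dimension nor on the smoothness of the prior. The law extends to logistic and probit classification with noiseless labels, and inflating the prior amplitude can bring the rate within logarithmic factors of $1/n$. If the jump ends inside the range of the link, the rate is exactly of order $n^{-1/(2\nu+d)}$ for Matérn priors and is slower than every power of $n$ for the squared exponential prior.

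## 1 Introduction

Binary and count responses often change abruptly across an unknown boundary, as in image analysis, disease mapping and classification. A common Bayesian model writes the mean as $H(\eta(x))$, where $H$ is a link function and $\eta$ is a Gaussian process. Consistency was established by Ghosal and Roy (2006), and rates by van der Vaart and van Zanten (2008).

Chatterjee and Bhattacharya (2020) studied these models under misspecification, using the theory of Shalizi (2009). To verify one of Shalizi's conditions they truncate the link. Their example of misspecification is a discontinuous regression function, and they state that the Kullback–Leibler (KL) rate is just slower than $1/n$. The truncation is only a technical device in their work. We ask what it does to the posterior at a discontinuity.

It turns out to determine the rate. Take a success probability that steps from $0.3$ to $0.7$ on an interval, and a squared exponential prior. With the link truncated to $[0.29,0.71]$, the posterior converges more slowly than every power of $n$. With the link truncated to $[0.3,0.7]$, the KL divergence is asymptotic to an explicit constant times $n^{-1/3}$. In particular, the near-$1/n$ statement needs further hypotheses. Mildner (2026) has given a counterexample to the general rate theorem on which it rests.

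The existing theory suggests that Gaussian priors handle jumps poorly; see Castillo (2008), van der Vaart and van Zanten (2011), and Agapiou and Wang (2024). Priors designed for boundaries were studied by Li and Ghosal (2017), and level set priors by Iglesias et al. (2016) and Afkham et al. (2024). Clipped links in sparse linear models appear in Guha and Pati (2021). The rates in this literature are bounds up to constants or logarithms. We know of no earlier result giving the exact constant, or the limiting shape of the latent function, for a Gaussian process posterior at a jump.

Two features of the answer have precedents in other problems. The exponent $1/3$ arises in scaling arguments for support vector machines in high dimension (Paccolat et al., 2021) and for softmax training (Liu et al., 2026). A diverging norm with a converging direction occurs in penalized classification of a fixed separable sample (Rosset et al., 2004).

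Section 2 outlines the argument. Sections 3 and 4 set up the models, and Section 5 gives the assumptions. Section 6 contains the main theorem, Section 7 the rates, and Section 8 the consequences for classification and prediction. Section 9 concludes. The proofs are in the Appendix.

## 2 An outline of the main ideas

Suppose that the true mean is at or above the range of $H$ on one side of an interface, and at or below it on the other. Let $g$ change sign at the interface. Then $\eta=Ag$ fits as well as the model allows, except in a layer of width about $1/(A|\nabla g|)$. The layer costs log-likelihood of order $n/A$, while the prior charges order $A^2$. These balance at $A=n^{1/3}$. If the truth lies inside the range on one side, then $\eta$ must also level off just after the jump, which is far more expensive under a smooth prior.

The proof has three steps.

1. We compare the likelihood with its deterministic counterpart, without losing a constant in the exponent. This uses fractional moments, as in Walker (2004) and Kleijn and van der Vaart (2006).
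2. We compute the limiting cost of the layer, in the spirit of Modica (1987).
3. We apply the large deviation principle for the prior.

Although the truncated likelihood is not log-concave, the limiting problem is strictly convex.

## 3 Model setup and preliminaries of binary regression

Let $(X_i,Y_i)$, $i\ge1$, be iid and observed, where $X_i$ has law $Q$ with density $q$ on $\mathfrak X\subset\mathbb R^d$. Given $X_i=x$, the response is Bernoulli with mean $\mu_0(x)$. The model for the mean is
$$\mu(x)=H(\eta(x)),\qquad \eta\in\Theta=C^1(\mathfrak X),$$
where $H$ is non-decreasing with limits $\kappa_-<\kappa_+$ at $-\infty$ and $+\infty$. We consider two cases.

- **(B)** $0<\kappa_-<\kappa_+<1$. An example is the truncated link $H=\min\{\max\{G,\kappa\},1-\kappa\}$ of Chatterjee and Bhattacharya, with $G$ the logistic or normal distribution function.
- **(N)** $\kappa_-=0$, $\kappa_+=1$ and $0<H<1$, and the labels are noiseless, so that $\mu_0$ takes only the values $0$ and $1$.

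We write $f_\mu$ for the mass function with mean $\mu$, and put $V(\mu)=\mu(1-\mu)$.

## 4 Model setup and preliminaries of Poisson regression

- **(P)** The response is Poisson with bounded mean $\mu_0(x)$, and $0<\kappa_-<\kappa_+<\infty$.

Here $f_\mu$ is the Poisson mass function and $V(\mu)=\mu$. Links truncated only from below are treated in Theorem 3.

The remaining notation is common to all cases. Let $\mu_*(x)$ be the point of $[\kappa_-,\kappa_+]$ nearest to $\mu_0(x)$. Define
$$\varphi(x,t)=\int_{\mu_*(x)}^{H(t)}\frac{w-\mu_0(x)}{V(w)}\,dw,\qquad J(\eta)=\int_{\mathfrak X}\varphi(x,\eta(x))\,q(x)\,dx. \tag{4.1}$$
In cases (B) and (P), $J(\eta)=h(\eta)-h(\Theta)$ in Shalizi's notation: it is the KL divergence from the truth minus its infimum over the model. In case (N), $\varphi$ is the log-loss of the correct label. As this is unbounded, **in case (N) we replace $\varphi$ by $\min\{\varphi,\log4\}$ throughout**. The likelihood itself is not modified.

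Put
$$\ell_\eta(x,y)=\log\frac{f_{\mu_*(x)}(y)}{f_{H(\eta(x))}(y)},\qquad R_n(\eta)=\exp\Big\{-\sum_{i=1}^n\ell_\eta(X_i,Y_i)\Big\}.$$
For a prior $\pi_n$, the posterior is $d\Pi_n\propto R_n\,d\pi_n$. We write $\rho_H^2(f,f')=\sum_y(\sqrt{f(y)}-\sqrt{f'(y)})^2$. For conditional mass functions, $\rho^2$ denotes the average of $\rho_H^2$ over $x\sim Q$.

## 5 Assumptions and their discussions

**Assumption 1.** $\mathfrak X$ is compact and convex with non-empty interior, and $q$ is continuous and positive on $\mathfrak X$.

**Assumption 2.** $H$ is Lipschitz, and strictly increasing on $\{t:\kappa_-<H(t)<\kappa_+\}$. Also,
$$\int_0^\infty(\kappa_+-H)+\int_{-\infty}^0(H-\kappa_-)<\infty .$$

**Assumption 3.** The prior $\pi_n$ is the law of $\tau_n\xi$, where $\tau_n>0$ and $\xi$ is a centered Gaussian element of $\Theta$. Its reproducing kernel Hilbert space $\mathbb H$ is dense in $C(\mathfrak X)$. We write $\psi(\epsilon)=-\log P(\|\xi\|_\infty\le\epsilon)$.

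**Assumption 4.** $D\subset\mathbb R^d$ is a bounded open set with $C^2$ boundary. The interface $\Gamma=\partial D\cap\operatorname{int}\mathfrak X$ is non-empty, and $\partial D\cap\partial\mathfrak X$ is null for the surface measure $S$ on $\partial D$ (counting measure if $d=1$). There are continuous functions $\mu_\pm$ on $\mathfrak X$ such that $\mu_0=\mu_+$ on $D$ and $\mu_0=\mu_-$ off $\overline D$. We put $\sigma=1$ on $D$ and $\sigma=-1$ off $\overline D$.

**Assumption 5.** The jump is *full*: $\mu_+\ge\kappa_+$ and $\mu_-\le\kappa_-$ on $\mathfrak X$. Moreover, some $g_0\in\mathbb H$ satisfies $\sigma g_0\ge\operatorname{dist}(\cdot,\partial D)$ on $\mathfrak X\setminus\partial D$.

**Assumption 6.** With
$$A_n=(n\tau_n^2)^{1/3},\qquad N_n=n/A_n,$$
we have $A_n\to\infty$, $N_n/\log n\to\infty$, and $\psi(\delta\sqrt n/A_n^2)=o(N_n)$ for every $\delta>0$.

### 5.1 Discussion of the assumptions

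Assumption 2 covers truncated links, smoothed truncations, the label-flipping link $\kappa+(1-2\kappa)G$, and the logistic and probit links.

The basic case is a fixed prior, $\tau_n=1$. Then $A_n=n^{1/3}$ and $N_n=n^{2/3}$, and Assumption 6 holds whenever $\psi(\epsilon)=o(\epsilon^{-4})$.

Assumption 5 allows equality. This is the case of a truth $\mu_0=H(\eta_0)$ with a discontinuous $\eta_0$ and $h(\Theta)=0$. Its second part says that the prior can represent the interface. We use two examples, for which the small ball bounds are Lemmas 3 and 6 of van der Vaart and van Zanten (2011).

- **Matérn.** The spectral density is proportional to $(\varkappa^2+|\omega|^2)^{-s}$, where $s=\nu+d/2$ and $\nu>1$. Then $\mathbb H$ consists of restrictions of functions in the Sobolev space $H^s(\mathbb R^d)$, and $\psi(\epsilon)=O(\epsilon^{-d/\nu})$. A function $g_0$ exists for every $C^\infty$ boundary.
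- **Squared exponential.** The covariance is $e^{-|x-x'|^2/2}$, and $\psi(\epsilon)=O((\log1/\epsilon)^{d+1})$. The space $\mathbb H$ contains $P(x)e^{-|x|^2/2}$ for every polynomial $P$. So $g_0$ exists if $D=\{P>0\}$ with $\nabla P\ne0$ on $\{P=0\}$. This includes ellipsoids, and every finite set of change points when $d=1$.

## 6 Main results on posterior convergence

Under Assumption 5, let $\varphi_\pm(x,t)$ be given by (4.1) with $(\mu_*,\mu_0)$ replaced by $(\kappa_\pm,\mu_\pm)$. As $t$ increases, $\varphi_+$ decreases to $0$ and $\varphi_-$ increases from $0$. Their difference is a strictly decreasing function of $H(t)$. Hence they cross at a unique point $b(x)$, which is continuous in $x$. The function
$$\Lambda_x(\beta)=\int_\beta^\infty\varphi_+(x,t)\,dt+\int_{-\infty}^\beta\varphi_-(x,t)\,dt$$
has the unique minimizer $\beta=b(x)$, and its minimum is
$$c(x)=\int_{\mathbb R}\min\{\varphi_+(x,t),\varphi_-(x,t)\}\,dt\in(0,\infty).$$
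The cap in case (N) affects neither $b$ nor $c$.

For $g\in\Theta$, define
$$\mathcal E(g)=\int_\Gamma\frac{q\,c}{|\nabla g|}\,dS\quad\text{if }\sigma g\ge0\text{ on }\mathfrak X\setminus\partial D,$$
and $\mathcal E(g)=\infty$ otherwise. Put
$$I(g)=\tfrac12\|g\|_{\mathbb H}^2+\mathcal E(g),$$
where $\|g\|_{\mathbb H}=\infty$ for $g\notin\mathbb H$.

**Lemma 1.** *Under Assumptions 1–5, $I$ has a unique minimizer $g_*$. Moreover, $C_*:=\mathcal E(g_*)=\|g_*\|^2_{\mathbb H}\in(0,\infty)$, so that $\min I=3C_*/2$.*

*Proof.* Let $e(z)$ be the unit normal to $\partial D$ pointing into $D$. On the closed convex cone $\{\sigma g\ge0\}$ we have $g=0$ on $\Gamma$, so $|\nabla g|=e\cdot\nabla g$ is linear in $g$ there. Thus $\mathcal E$ is convex, and it is lower semicontinuous on $\Theta$ by Fatou's lemma. Balls of $\mathbb H$ are compact in $\Theta$, and $I(g_0)<\infty$. So a minimizer exists, and it is unique by strict convexity. Differentiating $I(tg_*)$ at $t=1$ gives the identity. ∎

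Fix $r>0$ such that $(z,v)\mapsto z+ve(z)$ is a diffeomorphism from $\partial D\times(-r,r)$ onto the $r$-neighborhood of $\partial D$. Let $m=|\nabla g_*|$ on $\Gamma$. Define the layer profile
$$\mu_n^*(z+ve(z))=H\big(b(z)+A_n\,m(z)\,v\big),\qquad z\in\Gamma,\ |v|<r,$$
and put $\mu_n^*=\mu_*$ elsewhere.

**Theorem 1.** *Assume case (B), (P) or (N), and Assumptions 1–6. For every $\gamma>0$ there is $a>0$ such that, almost surely for all large $n$, the following hold with posterior probability at least $1-e^{-aN_n}$:*

1. $\|\eta/A_n-g_*\|_{C^1}\le\gamma$;
2. $|A_nJ(\eta)-C_*|\le\gamma$;
3. $A_n\,\rho^2(f_{H(\eta)},f_{\mu_n^*})\le\gamma$.

*Moreover, almost surely,*
$$\frac1{N_n}\log\int R_n\,d\pi_n\to-\frac32C_*.$$

Thus the posterior of $\eta$ does not settle near a bounded function, even when $\mu_0=H(\eta_0)$ with $\eta_0$ bounded. It diverges along the direction $g_*$.

**Example.** Let $d=1$, with one upward jump at $x_0$. Let $\xi$ have covariance $K(x-x')$ with $K'<0$ on $(0,\infty)$, and put $\varrho=-K''(0)$. The functional $g\mapsto g'(x_0)$ is represented in $\mathbb H$ by $-K'(\cdot-x_0)$, which has squared norm $\varrho$ and satisfies the sign constraint. So it remains to minimize $m^2/(2\varrho)+q(x_0)c(x_0)/m$. This gives
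$$m=\{\varrho\,q(x_0)c(x_0)\}^{1/3},\qquad g_*=-\frac m\varrho K'(\cdot-x_0),\qquad C_*=\Big\{\frac{q(x_0)^2c(x_0)^2}{\varrho}\Big\}^{1/3}.$$
For the logistic link with noiseless labels, $c=2\int_0^\infty\log(1+e^{-t})\,dt=\pi^2/6$.

## 7 Rate of convergence

Inserting the small ball bounds of Section 5.1 into Assumption 6 gives the following. Any prescribed $A_n$ corresponds to the amplitude $\tau_n=(A_n^3/n)^{1/2}$.

**Theorem 2.** *Under Assumptions 1–5, the conclusions of Theorem 1 hold in each of the following cases. In particular, $J(\eta)=(C_*+o(1))/A_n$ under the posterior.*

1. *$\tau_n=1$ and $A_n=n^{1/3}$, for the squared exponential prior and for Matérn priors with $\nu>\max\{1,d/4\}$.*
2. *$A_n=n^a$ with $0<a<(2\nu+d)/(2\nu+4d)$, for Matérn priors.*
3. *$A_n=n/(\log n)^a$ with $a>d+1$, for the squared exponential prior.*

So a rate close to $1/n$ is attainable at a full jump, by inflating the prior. The next result shows that a fixed prior behaves very differently when the jump is not full.

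**Theorem 3.** *Assume case (B) or (P), Assumptions 1–4, and $\tau_n=1$. Let $\mu_\pm=H(\eta_\pm)$ with $\eta_\pm\in C^\infty(\mathbb R^d)$. Suppose that at some $z\in\Gamma$ the values $\mu_+(z)$ and $\mu_-(z)$ differ, and that at least one lies in $(\kappa_-,\kappa_+)$. Then the following hold almost surely.*

1. *For the Matérn prior there are constants $0<c_1<c_2<\infty$ such that*
$$\Pi_n\big(c_1\le n^{1/(2\nu+d)}J(\eta)\le c_2\big)\to1.$$
2. *For the squared exponential prior, $\Pi_n(J(\eta)\le n^{-a})\to0$ for every $a>0$.*

*The lower bounds on $J$ remain true for Poisson regression with $\kappa_->0$, $\kappa_+=\infty$, and $H$ locally Lipschitz and strictly increasing where $H>\kappa_-$.*

The last statement covers the Poisson link of Chatterjee and Bhattacharya, which has a floor but no ceiling. For that link, every jump satisfies the condition on $\mu_\pm(z)$. Since $2\nu+d>3$, the rates in Theorem 3 are always slower than $n^{-1/3}$.

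## 8 Consequences of model misspecification

For binary responses with $\kappa_-<1/2<\kappa_+$, let $H(t_{1/2})=1/2$. The classifier defined by $\eta$ disagrees with the Bayes classifier on a set of probability
$$\operatorname{Err}(\eta)=Q\{x:\sigma(x)(\eta(x)-t_{1/2})<0\}.$$

**Theorem 4.** *In this binary setting, under the assumptions of Theorem 1, the following may be added to its three conclusions:*
$$\Big|A_n\operatorname{Err}(\eta)-\int_\Gamma\frac{q\,|b-t_{1/2}|}{m}\,dS\Big|\le\gamma .$$

Suppose that $\kappa_-=1-\kappa_+$. Evaluating $\varphi_\pm$ at $t_{1/2}$ shows that $b=t_{1/2}$ exactly where $\mu_++\mu_-=1$. Hence, for a fixed prior, the error is $o(n^{-1/3})$ if the label noise is equal on the two sides of $\Gamma$. Otherwise the posterior places the boundary with a systematic error of exact order $n^{-1/3}$.

### 8.1 Consequences from the subjective Bayesian perspective

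A forecaster uses the posterior predictive distribution $\widehat f_n(y\mid x)=\int f_{H(\eta(x))}(y)\,d\Pi_n(\eta)$. Its distance from the best predictor available in the model also has an exact asymptotic form.

**Theorem 5.** *Under the assumptions of Theorem 1, almost surely,*
$$A_n\,\rho^2(\widehat f_n,f_{\mu_*})\to\int_\Gamma\frac qm\Big\{\int_b^\infty\rho_H^2(f_{H(t)},f_{\kappa_+})\,dt+\int_{-\infty}^b\rho_H^2(f_{H(t)},f_{\kappa_-})\,dt\Big\}\,dS .$$

## 9 Conclusion and future work

Truncating the link changes the posterior at a jump. A full jump leads to a cube-root law with an exact constant and a deterministic latent shape. A jump that ends inside the range leads to a slower rate, which deteriorates as the prior becomes smoother.

We have not treated fixed designs, random amplitudes, or interfaces that $\mathbb H$ cannot represent. In case (N) we control the Hellinger distance, the classification error and the capped log-loss, but not the uncapped log-loss. The exact constant in Theorem 3 also remains open.

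# Appendix

Below, $C$ denotes a constant that may change from line to line. We often write $A,N,\tau$ for $A_n,N_n,\tau_n$.

## A Standard results on Gaussian measures

Let $\mathbb H_1$ and $\mathbb B_1$ be the unit balls of $\mathbb H$ and of the supremum norm. We use the following facts; see Bogachev (1998) and van der Vaart and van Zanten (2008).

- **(G1)** For $g\in\mathbb H$, $P(\|\xi-g\|_\infty\le\epsilon)\ge\exp\{-\frac12\|g\|^2_{\mathbb H}-\psi(\epsilon)\}$.
- **(G2)** (Borell's inequality.) For $L\ge\sqrt{2\psi(\epsilon)}$,
$$P(\xi\notin L\mathbb H_1+\epsilon\mathbb B_1)\le\exp\{-\tfrac12(L-\sqrt{2\psi(\epsilon)})^2\}.$$
- **(G3)** $\mathbb H_1$ is compact in $\Theta$, and for closed $F\subset\Theta$,
$$\limsup_{N\to\infty}N^{-1}\log P(\xi/\sqrt N\in F)\le-\inf_F\tfrac12\|g\|^2_{\mathbb H}.$$
- **(G4)** If $Z$ is a centered Gaussian element of a Hilbert space and $\operatorname{Var}\langle Z,u\rangle\le v$ for all unit vectors $u$, then $P(\|Z\|\ge E\|Z\|+t)\le e^{-t^2/(2v)}$ for $t>0$.

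## B Comparison with a deterministic likelihood

This appendix uses only Assumptions 1–3. Write $\mu=H(\eta(x))$. Since $|w-\mu_0|\ge|w-\mu_*|$ on $[\kappa_-,\kappa_+]$, (4.1) gives
$$(\mu-\mu_*)^2\le C\varphi,\qquad\rho_H^2(f_\mu,f_{\mu_*})\le C\varphi. \tag{B.1}$$
In case (N), both inequalities follow directly from the form of $\varphi$.

The conditional mean of $e^{-\ell_\eta}$ is $1+t$ in case (B) and $e^t$ in case (P), where $t=(\mu-\mu_*)(\mu_0-\mu_*)/V(\mu_*)\le0$. In case (N), $e^{-\ell_\eta}\le1$. Therefore
$$E\,R_n(\eta)\le1. \tag{B.2}$$
In cases (B) and (P), the map $\mu\mapsto\log f_\mu(y)$ has Lipschitz constant $C(1+y)$ on $[\kappa_-,\kappa_+]$. Each conditional exponential moment of $Y$ is bounded uniformly in $x$.

In the next two lemmas, $N=N_n\le n$ is any sequence with $N/\log n\to\infty$.

**Lemma 2.** *Let $\pi_n(U_n)>0$ and $\sup_{U_n}nJ=O(N)$. In case (N), assume also that $\ell_\eta\le\log4$ on $U_n$. Then, almost surely,*
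$$\log\int R_n\,d\pi_n\ge\log\pi_n(U_n)-n\sup_{U_n}J-o(N).$$

*Proof.* Let $Z_i=\int\ell_\eta(X_i,Y_i)\,d\pi_n(\eta\mid U_n)$. By Jensen's inequality, the left side is at least $\log\pi_n(U_n)-\sum_iZ_i$. We have $EZ_i\le\sup_{U_n}J$.

Also $|\ell_\eta|\le C(1+y)|\mu-\mu_*|$ on $U_n$. By (B.1), $E|Z_i|^k\le C^kk!\sup_{U_n}J$ for $k\ge2$. Bernstein's inequality bounds $P\{\sum_i(Z_i-EZ_i)>\delta N\}$ by $e^{-c_\delta N}$, which is summable. ∎

**Lemma 3.** *Suppose that $\psi(\delta'\sqrt{N/n}/\tau)=o(N)$ for every $\delta'>0$. Let $B_n\subset\Theta$ be Borel sets, $\delta\in(0,1)$ and $M>0$. Then, almost surely for all large $n$,*
$$\int_{B_n}R_n\,d\pi_n\le e^{\delta N}\int_{B_n}e^{-(1-\delta)nJ}\,d\pi_n+e^{-MN}.$$

*Proof.* **Step 1: one observation.** We find $K<\infty$ and $\alpha\in(0,1]$ with the following property. For every Borel set $W$ of supremum norm diameter at most $\epsilon$, and every probability measure $\lambda$ on $W$,
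$$E\Big(\int e^{-\ell_\eta}d\lambda\Big)^\alpha\le1-\alpha\big\{(1-\delta)\inf_WJ-K\epsilon^2\big\}. \tag{B.3}$$

In cases (B) and (P), put $w=\log\int e^{-\ell_\eta}d\lambda$. For fixed $(x,y)$, the values $\ell_\eta(x,y)$, $\eta\in W$, lie in an interval of length $C\epsilon(1+y)$. Hoeffding's lemma gives
$$w\le-\int\ell_\eta\,d\lambda+C\epsilon^2(1+y)^2.$$
Further, $|w|\le C(1+y)$, and $|w|\le C(1+y)(|H(\eta(x))-\mu_*(x)|+\epsilon)$ for each $\eta\in W$. By (B.1),
$$E\,w^2e^{|w|}\le C\Big(\int J\,d\lambda+\epsilon^2\Big).$$
Now use $e^{\alpha w}\le1+\alpha w+\alpha^2w^2e^{|w|}$, and take $\alpha$ so small that $C\alpha\le\delta$.

In case (N), put $p_\eta=e^{-\ell_\eta}$, $\bar p=\int p_\eta\,d\lambda$ and $k(p)=\min\{-\log p,\log4\}$. For small $\alpha$,
$$\bar p^{\,\alpha}\le e^{-\alpha k(\bar p)}\le1-\alpha(1-\delta)k(\bar p).$$
The function $k(p)-8p^2$ is concave on $(0,1]$. Hence $k(\bar p)\ge\int k(p_\eta)\,d\lambda-C\epsilon^2$, and (B.3) follows.

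**Step 2: iteration.** The ratio $\int_WR_i\,d\pi_n/\int_WR_{i-1}\,d\pi_n$ equals $\int e^{-\ell_\eta(X_i,Y_i)}d\lambda$, where $\lambda$ is the posterior after $i-1$ observations, conditioned on $W$. Successive conditioning therefore gives
$$E\Big(\int_WR_n\,d\pi_n\Big)^\alpha\le\pi_n(W)^\alpha\exp\Big[-\alpha n\big\{(1-\delta)\inf_WJ-K\epsilon^2\big\}\Big]. \tag{B.4}$$

**Step 3: the sieve.** Choose $\epsilon$ by $16Kn\epsilon^2=\delta N/4$, and let
$$\mathcal G_n=\tau L\sqrt N\,\mathbb H_1+\epsilon\mathbb B_1.$$
For a large constant $L$, (G2) gives $\pi_n(\mathcal G_n^c)\le e^{-(M+1)N}$. By (B.2), Markov's inequality and the Borel–Cantelli lemma, $\int_{\mathcal G_n^c}R_n\,d\pi_n\le e^{-MN}$ eventually.

We bound the entropy of $\mathcal G_n$ by the argument of Kuelbs and Li (1993). Let $g_1,\dots,g_k\in L\sqrt N\,\mathbb H_1$ be more than $\epsilon/\tau$ apart in the supremum norm. For $\theta>0$, the balls of radius $\theta\epsilon/(2\tau)$ about the points $\theta g_j$ are disjoint. By (G1),
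$$\log k\le\tfrac12\theta^2L^2N+\psi(\theta\epsilon/(2\tau))=\tfrac12\theta^2L^2N+o(N).$$
Since $\theta$ is arbitrary, $\mathcal G_n$ is covered by $e^{o(N)}$ balls of radius $2\epsilon$.

**Step 4: summation.** Recall that $J$ is bounded and $\log n=o(N)$. So we can partition $B_n\cap\mathcal G_n$ into $e^{o(N)}$ sets $W$ of diameter at most $4\epsilon$, on each of which $nJ$ varies by at most $1$. By (B.4), each piece satisfies
$$\int_WR_n\,d\pi_n\le\pi_n(W)\exp\big\{-(1-\delta)n\inf_WJ+3\delta N/4\big\}$$
except with probability $e^{-\alpha\delta N/2}$. By a union bound and the Borel–Cantelli lemma, this eventually holds for all pieces. Summing over them proves the lemma. ∎

## C Proofs for a full jump

### C.1 The cost of the layer

By Assumption 2, there is a bounded non-increasing function $\bar\varphi$, integrable at $+\infty$, such that $\varphi_\pm(x,t)\le\bar\varphi(\pm t)$. The functions $\varphi_\pm$ extend continuously to $\mathfrak X\times[-\infty,\infty]$.

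Let $j(z,v)$ be the Jacobian of $(z,v)\mapsto z+ve(z)$. Decreasing $r$ if necessary, it is continuous and bounded, and $j(z,0)=1$. With $x=z+ue(z)/A$, put
$$F(z,u)=\mathbf 1\{|u|<Ar,\ x\in\mathfrak X\}\,\varphi_{\operatorname{sgn}u}(x,\eta(x))\,q(x)\,j(z,u/A).$$
The contribution of the $r$-neighborhood of $\partial D$ to $AJ(\eta)$ is $\int_{\partial D}\int_{\mathbb R}F\,du\,dS$.

**Lemma 4.** *Suppose that $A_n\to\infty$ and $\eta_n/A_n\to g$ in $\Theta$.*

*(a) We have $\liminf A_nJ(\eta_n)\ge\mathcal E(g)$.*

*(b) If $g=g_*$ and $\limsup A_nJ(\eta_n)\le C_*$, then $A_n\rho^2(f_{H(\eta_n)},f_{\mu_n^*})\to0$. In the setting of Theorem 4, also $A_n\operatorname{Err}(\eta_n)\to\int_\Gamma q\,|b-t_{1/2}|/m\,dS$.*

*Proof.* (a) If $\sigma g<0$ somewhere, then $\sigma\eta_n\to-\infty$ on a set of positive volume. In that case $\liminf J(\eta_n)>0$, and we are done.

Otherwise, let $F_n$ be the function $F$ for $(\eta_n,A_n)$, and put $L_n(z)=\int F_n(z,u)\,du$. Fix $z\in\Gamma$, and consider a subsequence along which $\eta_n(z)\to\beta\in[-\infty,\infty]$. Convergence in $C^1$ gives, for each $u$,
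$$\eta_n(z+ue(z)/A_n)\to\beta+|\nabla g(z)|\,u.$$
By Fatou's lemma, along this subsequence,
$$\liminf L_n(z)\ge q(z)\int_{\mathbb R}\varphi_{\operatorname{sgn}u}\big(z,\beta+|\nabla g(z)|u\big)\,du. \tag{C.1}$$
If $\beta$ is infinite or $\nabla g(z)=0$, the integrand is a positive constant on a half-line, and the integral is infinite. Otherwise the right side equals $q(z)\Lambda_z(\beta)/|\nabla g(z)|$. Hence $\liminf L_n\ge qc/|\nabla g|$ on $\Gamma$. A second application of Fatou's lemma proves (a).

(b) It suffices to find, within any subsequence, a further subsequence along which the conclusions hold. Put $L=qc/m$, which is integrable on $\Gamma$. We know that $\liminf L_n\ge L$ and $\limsup\int_\Gamma L_n\,dS\le\int_\Gamma L\,dS$. Hence $L_n\to L$ in $L^1(\Gamma)$. Moreover, the part of $A_nJ(\eta_n)$ that does not come from $\Gamma\times\mathbb R$ tends to zero.

Pass to a subsequence with $L_n\to L$ almost everywhere. Since $b(z)$ is the only minimizer of $\Lambda_z$, (C.1) forces $\eta_n(z)\to b(z)$ for almost every $z$. Thus
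$$\eta_n(z+ue(z)/A_n)\to b(z)+m(z)u\quad\text{for almost every }(z,u)\in\Gamma\times\mathbb R. \tag{C.2}$$
So $F_n$ converges almost everywhere on $\Gamma\times\mathbb R$, and in $L^1$ by Scheffé's lemma.

Write $A_n\rho^2(f_{H(\eta_n)},f_{\mu_n^*})$ in the same coordinates. On $\Gamma\times\mathbb R$, the integrand tends to zero by (C.2). By (B.1) and the triangle inequality, it is at most
$$C\big\{F_n(z,u)+\bar\varphi\big(m(z)|u|-\|b\|_\infty\big)\big\}.$$
The second term is integrable because $\int_\Gamma dS/m<\infty$. Generalized dominated convergence shows that this part tends to zero. On the rest of $\mathfrak X$ we have $\mu_n^*=\mu_*$, so the remaining part tends to zero by (B.1).

The indicator of misclassification is at most $C\varphi$, so the same argument applies to it. By (C.2), its almost everywhere limit is the indicator of an interval in $u$ of length $|b-t_{1/2}|/m$. ∎

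**Lemma 5.** *Let $g\in\Theta$ satisfy $\sigma g\ge\theta\operatorname{dist}(\cdot,\partial D)$ for some $\theta>0$. Then, for $\epsilon\in(0,1)$,*
$$\limsup_{A\to\infty}\ \sup\{AJ(\eta):\|\eta-Ag-b\|_\infty\le2\epsilon\}\le\mathcal E(g)+C_g\,\epsilon .$$

*Proof.* By monotonicity of $\varphi_\pm$, it suffices to consider $\eta=Ag+b-2\epsilon\sigma$. Put $T=\|b\|_\infty+2$. Outside the $r$-neighborhood of $\partial D$, the contribution is at most $A\bar\varphi(A\theta r-T)$. This tends to zero because $\bar\varphi$ is monotone and integrable at $+\infty$.

Inside the neighborhood, $F(z,u)\le C\bar\varphi(\theta|u|-T)$, which is integrable. For $z\notin\mathfrak X$ and fixed $u$, $F$ vanishes for large $A$. The points $z\in\partial\mathfrak X$ form a null set. For $z\in\Gamma$ we have $g(z)=0$ and $|\nabla g(z)|\ge\theta$, and
$$F(z,u)\to q(z)\,\varphi_{\operatorname{sgn}u}\big(z,\,b(z)+|\nabla g(z)|u-2\epsilon\operatorname{sgn}u\big).$$
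The integral of this limit in $u$ is at most $q(z)(c(z)+C\epsilon)/|\nabla g(z)|$. Dominated convergence completes the proof. ∎

### C.2 Proofs of Theorems 1 and 4

Put $I_*=3C_*/2$. Note that $A^2/\tau^2=N$ and $nJ=N\cdot AJ$. Under the prior, $\eta/A$ has the law of $\xi/\sqrt N$. Assumption 6 is the hypothesis of Lemma 3.

**The denominator.** Fix small $\theta,\epsilon>0$. Let $g=g_*+\theta g_0$, so that $\mathcal E(g)\le C_*$. By Assumption 3, there is $\tilde b\in\mathbb H$ with $\|\tilde b-b\|_\infty\le\epsilon$. Let
$$U_n=\{\eta:\|\eta-Ag-\tilde b\|_\infty\le\epsilon\}.$$
By (G1) and Assumption 6,
$$\log\pi_n(U_n)\ge-\tfrac12N\|g+\tilde b/A\|^2_{\mathbb H}-\psi(\epsilon/\tau)=-\tfrac12N\|g\|_{\mathbb H}^2-o(N).$$
Lemma 5 gives $\sup_{U_n}nJ\le N(C_*+C_g\epsilon+o(1))$.

In case (N), $H(b)=1/2$ and $\sigma(\eta-b)\ge-2\epsilon$ on $U_n$. So $\ell_\eta\le\log4$ there if $\epsilon$ is small. Apply Lemma 2, and let $\epsilon\to0$ and then $\theta\to0$. Almost surely,
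$$\liminf\frac1N\log\int R_n\,d\pi_n\ge-I_*. \tag{C.3}$$

**The numerator.** Let $B_n$ be the set on which one of the conclusions 1–3 fails. For Theorem 4, include also the set on which its inequality fails. We claim that every $g\in\mathbb H$ has an open neighborhood $O_g\subset\Theta$ and a number $a_g\in[0,\infty)$ such that
$$AJ\ge a_g\ \text{ on }B_n\cap AO_g\text{ for all large }n,\qquad\inf_{\overline{O_g}}\tfrac12\|\cdot\|^2_{\mathbb H}+a_g>I_*. \tag{C.4}$$

For $g\ne g_*$, this follows from $I(g)>I_*$, Lemma 4(a), and lower semicontinuity of $\|\cdot\|_{\mathbb H}$.

For $g=g_*$, it is enough to obtain the first property with some $a_g>C_*$. If this were impossible, there would be a subsequence $\eta_n\in B_n$ with $\eta_n/A\to g_*$ and $\limsup AJ(\eta_n)\le C_*$. By Lemma 4(a) and (b), $\eta_n$ would then eventually satisfy all the conclusions. This contradicts $\eta_n\in B_n$.

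Cover the compact set $\{\frac12\|g\|_{\mathbb H}^2\le I_*+1\}$ by finitely many of the sets $O_g$. Apply (G3) to their closures and to the complement of their union. By (C.4), there is $a>0$ such that, for all sufficiently small $\delta$,
$$\limsup\frac1N\log\int_{B_n}e^{-(1-\delta)nJ}\,d\pi_n\le-I_*-3a.$$
Apply Lemma 3 with $\delta<a$ and $M=I_*+3a$, and divide by the denominator using (C.3). This gives $\Pi_n(B_n)\le e^{-aN}$ eventually, almost surely.

Finally, take $B_n=\Theta$. Lemma 4(a) gives (C.4) with $I_*$ replaced by any smaller number. The same argument then yields $\limsup N^{-1}\log\int R_n\,d\pi_n\le-I_*$. ∎

### C.3 Proof of Theorem 5

Since $\rho^2$ is convex and at most $2$, Theorem 1 gives, eventually,
$$A\rho^2(\widehat f_n,f_{\mu_n^*})\le\gamma+2Ae^{-aN}.$$
The last term tends to zero because $A\le n$ and $N/\log n\to\infty$. As $\gamma$ is arbitrary, $A\rho^2(\widehat f_n,f_{\mu_n^*})\to0$.

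Next write $A\rho^2(f_{\mu_n^*},f_{\mu_*})$ in the coordinates $(z,u)$. The integrand is dominated by $C\bar\varphi(m|u|-\|b\|_\infty)$. Dominated convergence and the substitution $t=b+mu$ give the stated limit. The triangle inequality for $\rho$ finishes the proof. ∎

## D Proof of Theorem 3

Here $\mu_*=\mu_0$. We first bound the prior probability of a good fit.

**Lemma 6.** *In the setting of Theorem 3, let $\xi$ be stationary, with spectral density at most $C(1+|\omega|^2)^{-s}$, where $2s>d+1$. Then there is $c_0>0$ such that $P(J(\xi)\le t)\le\exp(-c_0t^{1-2s})$ for all small $t$.*

*Proof.* Suppose that $\mu_-(z)\in(\kappa_-,\kappa_+)$; the other case is symmetric. Let $H(t_0)=\mu_-(z)$, put $e=e(z)$, and fix an integer $k>s$. By continuity and strict monotonicity of $H$ near $t_0$, there are $\theta,\zeta>0$ such that
$$|H(u)-\mu_+(z)|\le2\zeta\ \Rightarrow\ |u-t_0|\ge2\theta,$$
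$$|H(u)-\mu_-(z)|\le2\zeta\ \Rightarrow\ |u-t_0|\le2^{-k}\theta.$$

Choose a neighborhood of $z$ in $\mathfrak X$ on which $|\mu_\pm-\mu_\pm(z)|\le\zeta$ and in which $\partial D$ is a graph in the direction $e$. Fix a small patch $\Gamma_0$ of $\partial D$ around $z$, and let
$$W_w=\{z'+ve:z'\in\Gamma_0,\ 0<v<w\}.$$
For small $w$, this set has volume $c'w$ with $c'>0$. If $x\in W_w$, then $x\in D$, while $x-jwe\notin\overline D$ for $j=1,\dots,k$.

Call $x$ *bad* if $|H(\xi(x))-\mu_0(x)|>\zeta$. If $J(\xi)\le t$, the bad set has volume at most $Ct$. Take $w=Lt$, with a large constant $L$. Then, for at least half of $W_w$, none of the points $x-jwe$, $0\le j\le k$, is bad. At such $x$ the difference
$$\Delta(x)=\sum_{j=0}^k(-1)^j\binom kj\xi(x-jwe)=\sum_{j=0}^k(-1)^j\binom kj\{\xi(x-jwe)-t_0\}$$
satisfies $|\Delta(x)|\ge2\theta-\theta=\theta$. Hence $\|\Delta\|^2_{L^2(W_w)}\ge c'\theta^2w/2$.

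The spectral density of $\Delta$ is at most $C\min\{w|\omega|,2\}^{2k}|\omega|^{-2s}$. Its integral is $O(w^{2s-d})$, and its supremum is $O(w^{2s})$. Therefore $E\|\Delta\|_{L^2(W_w)}=o(\sqrt w)$, and $\operatorname{Var}\langle\Delta,u\rangle\le Cw^{2s}$ for unit vectors $u$. Now (G4) gives the result. ∎

**The Matérn prior.** Let $l=n^{-1/(2s)}$ and $N=nl=l^{1-2s}$. Since $\nu>1$, we have $\psi(\delta\sqrt l)=O(l^{-d/(2\nu)})=o(N)$, so Lemma 3 applies.

Let $\eta_0$ equal $\eta_+$ on $D$ and $\eta_-$ off $D$, multiplied by a smooth compactly supported function that equals $1$ near $\mathfrak X$. Let $\eta_l$ be its mollification at scale $l$. The derivatives of $\eta_l$ of order $j$ are $O(l^{-j})$ on a neighborhood of $\partial D$ of volume $O(l)$, and are $O(1)$ elsewhere. Interpolation between integer orders gives
$$\|\eta_l\|^2_{\mathbb H}\le Cl^{1-2s}=CN.$$
Also $\|\eta_l-\eta_0\|^2_{L^2}\le Cl$.

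Let $U_n=\{\|\eta-\eta_l\|_\infty\le\sqrt l\}$. On $U_n$ we have $J(\eta)\le C\|\eta-\eta_0\|_{L^2}^2\le Cl$. By (G1) and Lemma 2, there is a constant $K$ such that, eventually,
$$\int R_n\,d\pi_n\ge e^{-KN}. \tag{D.1}$$
Lemma 3, with $\delta=1/2$ and $M=K+1$, now gives $\Pi_n(J>c_2l)\to0$ for large $c_2$.

For small $c_1$, Lemma 6 gives $\pi_n(J<c_1l)\le e^{-(K+2)N}$. By (B.2) and the Borel–Cantelli lemma, the integral of $R_n$ over this set is eventually at most $e^{-(K+1)N}$. Together with (D.1), this proves the first assertion.

**The squared exponential prior.** Lemma 2, with $N=n$ and a fixed supremum norm ball, gives $\int R_n\,d\pi_n\ge e^{-Kn}$ eventually. Lemma 6 holds for every $s>(d+1)/2$. Choose $s$ with $a(2s-1)>1$. Then $\pi_n(J\le n^{-a})\le e^{-(K+2)n}$ for large $n$, and we conclude as before.

**Links without a ceiling.** The lower bounds used three facts, all of which persist when $\kappa_+=\infty$. First, (B.2) holds with equality. Second, Lemma 2 and the bound for $J$ on $U_n$ were applied only to uniformly bounded functions. Third, the bound on the volume of the bad set needs only $\varphi\ge C^{-1}\min\{(\mu-\mu_0)^2,1\}$. ∎
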